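\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Prob}{\mathbb{P}}

\title{Does the Outermost Point Have a Neighbour?\\[4pt]
\large A short proof of the connectivity dichotomy on unbounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of de Kergorlay's theorems on random geometric graphs sampled from a radial density on $\R^d$. The disconnectivity statements, for heavy tails and for light tails of every rate, all follow from one union bound, which shows that the point furthest from the origin is isolated. The concentration statement follows from Chebyshev's inequality. Beyond these tools we use only textbook properties of regularly varying functions. For light tails, the same estimates also give the leading constant of the connectivity threshold.
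\end{abstract}

\section{Introduction}

Spectral clustering builds a graph on a random sample, and its consistency theory on a connected domain relies on that graph being connected (\cite{tutorial,variational}). With this in mind, de Kergorlay \cite{source} studied samples from a radial density on $\R^d$ and found a dichotomy. When the tail decays exponentially or more slowly, the graph is disconnected with high probability, under at most a mild condition on its radius parameter. When the tail decays faster, there is a threshold for the radius. Below it the graph is disconnected. Above it the numbers of points in small cubes are close to their means.

The purpose of this work is to prove these results by a simpler argument. Reveal the norms of the sampled points before their directions. The norms determine which point is outermost, say at distance about $R$ from the origin. They also determine which other points are far enough out to lie within distance $r$ of it. Each of these candidates must in addition point in almost the same direction, and this has probability $O((r/R)^{d-1})$. Hence the outermost point is isolated unless the candidates number about $(R/r)^{d-1}$ or more. Their number is controlled by the factor by which the density grows over an inward step of length $r$, and this is easily read off for every tail considered.

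For concentration, we leave a generous margin in the choice of radii. Every remaining quantity then only has to be bounded by some power of $\log n$.

\section{Connectivity and Extremes of Point Processes}

The usual route to disconnectivity is to count isolated vertices. For a sampling measure $\nu$ their expected number is
\begin{equation}\label{eq:isolated}
n\int e^{-n\nu(B(x,r))}\,\nu(dx).
\end{equation}
One estimates this integral, and then needs a second argument to pass from the mean to a statement in probability. In \cite{source} the integral, restricted to a ball, is estimated separately for four kinds of tail, and the second step uses a generalization of Lemma 6 of Balister, Bollob\'as, Sarkar and Walters \cite{gaussian}.

Finer results are known for particular classes of densities. Penrose \cite{penrose} found a Gumbel limit for the connectivity threshold of a Gaussian sample. Hsing and Rootz\'en \cite{trees} did so for a large class of smooth planar densities. Gupta and Iyer \cite{gupta} found such a limit for the largest nearest neighbour distance under densities proportional to $e^{-\lambda|x|^v}$, and identified $v=1$ as the critical rate. These works combine precise asymptotics of \eqref{eq:isolated} with Poisson approximation. Since we examine a single vertex, we need neither \eqref{eq:isolated} nor any second step. On the other hand, we obtain no limit law.

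Several of our ingredients come from elsewhere. Separating norms from directions is standard for extremes of spherically symmetric samples (see, e.g., \cite{diameter} on the diameter), and the angular factor $(r/R)^{d-1}$ appears in the Chen--Stein error bounds of \cite{gupta}. We are not aware of an earlier use of them to prove disconnectivity directly. For concentration we keep the scheme of \cite{source}: a densely filled inner ball, a slightly larger ball containing the whole sample, and a union bound over cubes. The two balls go back to \cite{crackle} and \cite[Theorem 4.5]{owada}, and the cells are modelled on those of \cite{cheeger}. In that part our simplification is the choice of radii, which makes sharp tail asymptotics and Chernoff bounds unnecessary.

\begin{table}[ht]
\caption{Notation}
\centering
\begin{tabular}{@{}ll@{}}
\toprule
$q$, $\nu$ & Sampling density on $\R^d$, $d\ge2$, and its measure\\
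$\Pn(Q)$ & Number of sampled points in $Q$\\
$B(x,r)$ & Closed ball of centre $x$ and radius $r$\\
$s_{d-1}$ & Surface area of the unit sphere of $\R^d$\\
$F_n(t)$ & Expected number of points of norm greater than $t$\\
$\ell$ & $\log n$\\
w.h.p. & With probability tending to $1$ as $n\to\infty$\\
$a_n\sim b_n$;\ \ $a_n=\omega(b_n)$ & $a_n/b_n\to1$;\ \ $a_n/b_n\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting}

\subsection{Random geometric graphs}

Fix $d\ge2$ and a probability measure $\nu$ on $\R^d$ with a positive radial density $q$. We write $q(t)$ for the value of $q$ at points of norm $t$. Let $\Pn$ consist of $N\sim Po(n)$ independent samples from $\nu$, so that $\Pn$ is a Poisson process of intensity $n\nu$. The graph $G(\Pn,r)$ joins the pairs of points of $\Pn$ at distance less than $r$. The function
\[
F_n(t):=n\nu\big(B(0,t)^c\big)=ns_{d-1}\int_t^\infty u^{d-1}q(u)\,du
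\]
decreases continuously and strictly from $F_n(0)=n$ to $F_n(\infty)=0$.

\subsection{Regularly varying functions}

A measurable, eventually positive function $f$ belongs to $RV_\alpha$ if $f(\lambda t)/f(t)\to\lambda^\alpha$ as $t\to\infty$, for each $\lambda>0$. We use three standard facts from \cite{bgt}.
\begin{itemize}
\item[(R1)] If $f\in RV_\alpha$, then $f(s)/f(t)\to1$ as $t\to\infty$ and $s/t\to1$ (Theorem 1.5.2).
\item[(R2)] If $f\in RV_\alpha$, then $f(t)=t^{\alpha+o(1)}$ as $t\to\infty$ (Proposition 1.3.6).
\item[(R3)] Let $\psi\in RV_v$, $v>0$, have a continuous, eventually monotone derivative. Then $t\psi'(t)\sim v\psi(t)$, so that $\psi'\in RV_{v-1}$. The inverse $\psi^\leftarrow$, which exists for large arguments, belongs to $RV_{1/v}$ (Theorems 1.7.2 and 1.5.12).
\end{itemize}

\subsection{Sampling densities on $\R^d$}

\begin{defn}[Tails]
The density $q$ has a \textbf{heavy tail} if $q\in RV_{-\alpha}$ for some $\alpha>d$. It has a \textbf{light tail of index} $v>0$ if
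\[
q(t)=L(t)e^{-\psi(t)},
\]
where $L$ is regularly varying of any index and $\psi\in RV_v$ is as in \textup{(R3)}.
\end{defn}

\begin{defn}[Decays]
Heavy tails and light tails of index $v<1$ are \textbf{subexponential}. Light tails are \textbf{exponential} when $v=1$ and \textbf{superexponential} when $v>1$.
\end{defn}

These classes contain those of \cite{source}, where $\psi$ is also required to be $C^2$ and of von Mises type. For concentration and connectivity, but not for disconnectivity, we use the condition
\begin{equation}\label{eq:P}
q\text{ is bounded away from $0$ on bounded sets.}\tag{P}
\end{equation}
This is implicit in \cite{source}, which works with the continuous positive density $q=Ce^{-\psi}$. Some condition of this kind is necessary, since regular variation says nothing about $L$ near $0$, where it could be small enough to leave the central cube empty.

\section{Outline of the results}

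For a light tail put
\[
\ell:=\log n,\qquad \rho_n:=\psi^\leftarrow(\log n),\qquad \tau_n:=\frac{\log\log n}{\psi'(\rho_n)}.
\]
The next three theorems are Theorems 4.1--4.3 of \cite{source}. The radius $r_n>0$ is assumed there to be non-increasing and at most $1$. We shall not need either assumption.

\begin{thm}[Subexponential decay]\label{thm:sub}
If the decay of $q$ is subexponential, then $G(\Pn,1)$ is disconnected w.h.p.
\end{thm}

\begin{thm}[Exponential decay]\label{thm:exp}
If the decay of $q$ is exponential and $r_n\psi'(\rho_n)=O(1)$, then $G(\Pn,r_n)$ is disconnected w.h.p.
\end{thm}

To state the third theorem, tile $\R^d$ by a grid of cubes $Q'_{i,n}$ of side $\gamma_nr_n$, one of them centred at the origin. Let $S_n(R)$ index the cubes contained in $B(0,R)$. For $i\in S_n(R)$, the cell $Q_{i,n}$ is the part of $B(0,R)$ covered by those cubes whose centre is closer to the centre of $Q'_{i,n}$ than to that of any other cube indexed by $S_n(R)$. We only use the inclusion $Q'_{i,n}\subset Q_{i,n}$.

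\begin{thm}[Superexponential decay]\label{thm:super}
Let the decay of $q$ be superexponential.
\begin{itemize}
\item[(i)] If $r_n=o(\tau_n)$, then $G(\Pn,r_n)$ is disconnected w.h.p.
\item[(ii)] If $r_n=\omega(\tau_n)$ and \eqref{eq:P} holds, there are increasing sequences $(R_n^{(0)})$ and $(R_n^{(1)})$, with $R_n^{(1)}-R_n^{(0)}=o(r_n)$, which have the following properties. W.h.p.\ $\Pn\subset B(0,R_n^{(1)})$. Moreover, for each sequence $\gamma_n\to0$ with $\gamma_n\psi'(\rho_n)\to\infty$, w.h.p.
\[
(1-\gamma_n)n\nu(Q_{i,n})\le\Pn(Q_{i,n})\le(1+\gamma_n)n\nu(Q_{i,n})
\quad\text{for all }i\in S_n(R_n^{(0)}).
\]
\end{itemize}
\end{thm}

The proof of (ii) in \cite[Theorem 8.1]{source} assumes $\gamma_nr_n\psi'(\rho_n)\to\infty$, which is more restrictive when $r_n\le1$, and lets $R_n^{(0)}$ depend on $\gamma_n$. We prove (ii) as stated, with radii that depend only on $q$ and $n$.

The regime $r_n=\Theta(\tau_n)$ is left open in \cite{source}, as is exponential decay with $r_n\psi'(\rho_n)\to\infty$. Our estimates determine the threshold to first order in both cases. The constant agrees with the one found in \cite{penrose,gupta} for the densities studied there.

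\begin{thm}[Leading constant]\label{thm:sharp}
Let $q$ have a light tail of any index $v>0$.
\begin{itemize}
\item[(i)] If $\limsup r_n/\tau_n<d-1$, then $G(\Pn,r_n)$ is disconnected w.h.p.
\item[(ii)] If $\liminf r_n/\tau_n>d-1$ and \eqref{eq:P} holds, then $G(\Pn,r_n)$ is connected w.h.p.
\end{itemize}
\end{thm}

Sections~\ref{sec:disc}--\ref{sec:conc} prove Theorems~\ref{thm:sub}--\ref{thm:super}, and give Theorem~\ref{thm:sharp}(i) on the way. Section~\ref{sec:conn} is a supplement, needed only for Theorem~\ref{thm:sharp}(ii). Inequalities between sequences are asserted for all sufficiently large $n$.

\section{Disconnected Regimes and the Outermost Point}\label{sec:disc}

Nothing is assumed about the tail of $q$ in this section.

\begin{lemma}\label{lem:outer}
There is a constant $C_d$ such that, whenever $0<r<R$,
\[
\Prob\big(G(\Pn,r)\text{ is connected}\big)\le\Prob(N\le1)+e^{-F_n(R)}+C_d\Big(\frac rR\Big)^{d-1}F_n(R-r).
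\]
\end{lemma}

\begin{proof}
Condition on $N$ and on the norms of the points. Since $q$ is radial, the directions of the points are then independent and uniform on the unit sphere. Outside an event of probability at most $\Prob(N\le1)+e^{-F_n(R)}$, determined by the conditioning, we have $N\ge2$ and the point $x$ of largest norm satisfies $|x|>R$. If the graph is connected, $x$ then has a neighbour $y$, and necessarily
\[
|y|>R-r\qquad\text{and}\qquad
\left|\frac{y}{|y|}-\frac{x}{|x|}\right|\le\frac{2|x-y|}{|x|}<\frac{2r}{R}.
\]
For each point $y\ne x$, the second condition confines its direction to a spherical cap, and so has conditional probability at most $C_d(r/R)^{d-1}$. Sum over the points satisfying the first condition, and take expectations.
\end{proof}

Given a constant $m>0$, define $R_n=R_n(m)$ for $n>m$ by
\begin{equation}\label{eq:Rn}
F_n(R_n)=m.
\end{equation}
Since $F_n(t)\to\infty$ for each fixed $t$, we have $R_n\to\infty$.

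\begin{corollary}\label{cor:criterion}
Suppose that for each $m>0$ there are $K_n\ge1$ and $b_n\in[R_n,\infty]$ such that $F_n(b_n)\to0$, $K_n(r_n/R_n)^{d-1}\to0$, and
\[
q(t-r_n)\le K_n\,q(t)\qquad\text{for }R_n\le t<b_n+r_n.
\]
Then $G(\Pn,r_n)$ is disconnected w.h.p.
\end{corollary}

\begin{proof}
We have $r_n<R_n$. Shifting the variable of integration gives
\[
F_n(R_n-r_n)-F_n(b_n)=ns_{d-1}\int_{R_n}^{b_n+r_n}(t-r_n)^{d-1}q(t-r_n)\,dt\le K_nF_n(R_n)=K_nm.
\]
Hence the bound of Lemma~\ref{lem:outer}, with $r=r_n$ and $R=R_n$, tends to $e^{-m}$. Let $m\to\infty$.
\end{proof}

\section{Heavy Tail Densities}

\begin{prop}\label{prop:heavy}
If $q$ has a heavy tail, then $G(\Pn,1)$ is disconnected w.h.p.
\end{prop}

\begin{proof}
By (R1), $q(t-1)\le2q(t)$ for large $t$. Apply Corollary~\ref{cor:criterion} with $r_n=1$, $K_n=2$ and $b_n=\infty$.
\end{proof}

\section{Light Tail Densities}\label{sec:light}

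Let $q=Le^{-\psi}$ have a light tail of any index $v>0$. By (R3) and (R2),
\begin{equation}\label{eq:scales}
\rho_n=\ell^{1/v+o(1)},\qquad
\psi'(\rho_n)\sim\frac{v\ell}{\rho_n}=o(\ell),\qquad
\frac{\tau_n}{\rho_n}\sim\frac{\log\ell}{v\ell}.
\end{equation}
In particular $\tau_n=o(\rho_n)$ and $\tau_n\ge2\rho_n/\ell\ge1/\ell$.

By (R2), each of $L,\psi,\psi'$ has the form $t^{\alpha+o(1)}$, and for $\psi$ the exponent is positive. We may therefore fix $k,t_0\ge1$ such that for $t\ge t_0$ we have $\psi(t),\psi'(t)>0$ and
\begin{equation}\label{eq:poly}
L(t)\ge\psi(t)^{-k},\qquad s_{d-1}t^{d-1}L(t)\le\psi(t)^k\psi'(t).
\end{equation}
Put $A:=k+4d+3$ and
\[
R_n^{(0)}:=\psi^\leftarrow(\ell-A\log\ell),\qquad R_n^{(1)}:=\psi^\leftarrow(\ell+A\log\ell).
\]
Both sequences are defined and increasing for large $n$. We choose their initial terms so that they increase throughout.

\begin{lemma}\label{lem:shell}
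The following estimates hold.
\begin{itemize}
\item[(a)] $R_n^{(0)}\le\rho_n\le R_n^{(1)}$ and $R_n^{(1)}-R_n^{(0)}\sim2A\tau_n$.
\item[(b)] $F_n(R_n^{(1)})\to0$.
\item[(c)] $nq(t)\ge\ell^{4d+3}$ for $t_0\le t\le R_n^{(0)}$. Under \eqref{eq:P} this also holds for $0\le t\le t_0$.
\item[(d)] $q(s)/q(t)=\ell^{(t-s)/\tau_n+o(1)}$, uniformly for $s,t$ within any fixed multiple of $\tau_n$ of $\rho_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The inequalities hold because $\psi^\leftarrow$ increases. By (R1) for $\psi^\leftarrow$, both radii are asymptotic to $\rho_n$. The mean value theorem and (R1) for $\psi'$ then give $2A\log\ell\sim(R_n^{(1)}-R_n^{(0)})\psi'(\rho_n)$.

(b) By \eqref{eq:poly} and the substitution $u=\psi(t)$,
\[
F_n(R_n^{(1)})\le n\int_{\ell+A\log\ell}^\infty u^ke^{-u}\,du\sim\ell^{k-A}.
\]

(c) On $[t_0,R_n^{(0)}]$ we have $\psi\le\ell-A\log\ell$, so $nq\ge n\psi^{-k}e^{-\psi}\ge\ell^{A-k}$. Under \eqref{eq:P}, $nq$ is at least a positive constant times $n$ on $[0,t_0]$.

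(d) Here $s\sim t\sim\rho_n$. By (R1) and the mean value theorem, $L(s)\sim L(t)$ and $\psi(t)-\psi(s)=(1+o(1))(t-s)\psi'(\rho_n)$. Finally, $\psi'(\rho_n)=(\log\ell)/\tau_n$.
\end{proof}

By (c), $F_n(R_n^{(0)}-\tau_n)\ge s_{d-1}\tau_n\ell^{4d+3}\to\infty$. Together with (b) and (a), this locates the radius \eqref{eq:Rn} for each fixed $m$:
\begin{equation}\label{eq:locate}
R_n^{(0)}-\tau_n\le R_n\le R_n^{(1)},\qquad\text{so}\qquad R_n=\rho_n+O(\tau_n).
\end{equation}

\begin{prop}\label{prop:light}
If $\limsup r_n/\tau_n<d-1$, then $G(\Pn,r_n)$ is disconnected w.h.p.
\end{prop}

\begin{proof}
Choose $c$ with $\limsup r_n/\tau_n<c<d-1$. We apply Corollary~\ref{cor:criterion} with $K_n=\ell^c$ and $b_n=R_n^{(1)}$. Lemma~\ref{lem:shell}(b) gives $F_n(b_n)\to0$. For $R_n\le t<b_n+r_n$, both $t$ and $t-r_n$ are $\rho_n+O(\tau_n)$, so Lemma~\ref{lem:shell}(d) gives $q(t-r_n)\le\ell^cq(t)$. Lastly, by \eqref{eq:scales} and \eqref{eq:locate},
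\[
K_n(r_n/R_n)^{d-1}\le\ell^{\,c-(d-1)+o(1)}\to0.\qedhere
\]
\end{proof}

This is Theorem~\ref{thm:sharp}(i), and it covers the three decays at once.
\begin{itemize}
\item If $v<1$, then $\tau_n=\ell^{1/v-1+o(1)}\to\infty$, so we may take $r_n=1$. With Proposition~\ref{prop:heavy}, this proves Theorem~\ref{thm:sub}.
\item If $v=1$ and $r_n\psi'(\rho_n)=O(1)$, then $r_n=o(\tau_n)$. This proves Theorem~\ref{thm:exp}.
\item If $v>1$ and $r_n=o(\tau_n)$, we obtain Theorem~\ref{thm:super}(i).
\end{itemize}

\section{Concentration Regime}\label{sec:conc}

\begin{proof}[Proof of Theorem~\ref{thm:super}(ii)]
Take the radii of Section~\ref{sec:light}. By Lemma~\ref{lem:shell}(a) and (b), $R_n^{(1)}-R_n^{(0)}=O(\tau_n)=o(r_n)$, and w.h.p.\ no point lies outside $B(0,R_n^{(1)})$.

The hypotheses and \eqref{eq:scales} give $\gamma_n\ge1/\ell$ and $r_n\ge2\rho_n/\ell\ge1/\ell$. Comparing volumes, and using Lemma~\ref{lem:shell}(c) on $Q'_{i,n}\subset Q_{i,n}$, we find
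\[
|S_n(R_n^{(0)})|\le\Big(\frac{2\rho_n}{\gamma_nr_n}\Big)^d\le\ell^{2d},
\qquad
\mu_i:=n\nu(Q_{i,n})\ge\ell^{4d+3}(\gamma_nr_n)^d\ge\ell^{2d+3}
\]
for all $i\in S_n(R_n^{(0)})$. The Poisson variable $\Pn(Q_{i,n})$ has mean and variance $\mu_i$. By Chebyshev's inequality,
\[
\sum_{i\in S_n(R_n^{(0)})}\Prob\big(|\Pn(Q_{i,n})-\mu_i|>\gamma_n\mu_i\big)
\le\sum_{i\in S_n(R_n^{(0)})}\frac1{\gamma_n^2\mu_i}
\le\frac{\ell^{2d}\,\ell^2}{\ell^{2d+3}}=\frac1{\log n}.\qedhere
\]
\end{proof}

The proofs of Theorems~\ref{thm:sub}--\ref{thm:super} are now complete.

\section{Connected Regime}\label{sec:conn}

For the converse to Proposition~\ref{prop:light} we use the radius \eqref{eq:Rn} again, this time with $m$ small.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Choose $c>d-1$ and $\varepsilon>0$ such that $r_n>(c+6\varepsilon)\tau_n$. Fix $m>0$, and let $R_n=R_n(m)$ and $D:=B(0,R_n-c\tau_n)$. By Lemma~\ref{lem:shell}, \eqref{eq:locate} and \eqref{eq:scales},
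\[
m-o(1)=F_n(R_n)-F_n(R_n^{(1)})\le nq(R_n)\,\rho_n^{d-1}\tau_n\,\ell^{o(1)}=nq(R_n)\,\tau_n^d\,\ell^{d-1+o(1)}.
\]
Lemma~\ref{lem:shell}(d) now gives $nq(t)\tau_n^d\ge\ell^{c-(d-1)+o(1)}$ for $R_n^{(0)}\le t\le R_n-c\tau_n$. For $t\le R_n^{(0)}$, Lemma~\ref{lem:shell}(c) gives $nq(t)\tau_n^d\ge\ell$. Thus $nq\,\tau_n^d\ge\ell^\delta$ throughout $D$, for some constant $\delta>0$.

Tile $\R^d$ by cubes of diameter $h:=\varepsilon\tau_n$. There are $O(\ell^d)$ cubes contained in $D$, and each is empty with probability at most $\exp(-(\varepsilon/\sqrt d)^d\ell^\delta)$. So w.h.p.\ all of them contain a vertex. On this event every $z\in D$ is within $2h$ of a vertex in $D$. Indeed, after moving $z$ a distance $\min(h,|z|)$ towards the origin, we are in a cube contained in $D$.

Given two vertices in $D$, subdivide the segment between them into steps of length at most $2h$, and replace each intermediate point by a vertex within $2h$ of it. Consecutive vertices are at distance at most $6h<r_n$, so all vertices in $D$ lie in one component. Every vertex in $B(0,R_n)$ is within $c\tau_n+2h<r_n$ of a vertex in $D$, and hence lies in the same component. With probability $e^{-m}$ there is no vertex outside $B(0,R_n)$. The graph is therefore connected with probability at least $e^{-m}-o(1)$. Let $m\to0$.
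\end{proof}

\section{Conclusion}

All the disconnected regimes of \cite{source} are witnessed by the outermost vertex. For light tails, this also explains the threshold. An inward step of length $c\tau_n$ multiplies the density by about $(\log n)^c$, while two outlying points are sufficiently aligned with probability about $(\log n)^{-(d-1)}$. The two factors balance at $c=d-1$.

Theorem~\ref{thm:sharp} further shows that, for a light tail satisfying \eqref{eq:P}, some radius $r_n\to0$ gives a connected graph w.h.p.\ exactly when $\tau_n\to0$. This includes certain densities of index $v=1$. For example, $\psi(t)\sim t\log^2t$ gives $\tau_n\sim1/\log\log n$. Lemma~\ref{lem:outer} relies on radial symmetry, and it would be interesting to find an equally short argument for the non-radial densities of \cite{trees}.

\end{document}
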